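\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\im}{\mathrm{i}}

\title{A One-dimensional Proof of the Limit Theorem for\\
Weakly-supervised Kernel Tests of Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly-supervised kernel test uses two unlabeled samples to decide whether two features are independent within a hidden class. Hirose, Narahara and Kanamori introduced such tests for mixture proportion estimation and showed that the null limit is an infinite sum of squared Gaussian variables. The usual proofs of such a limit either truncate the sum and control its tail uniformly in the sample size, or quote a central limit theorem in Hilbert space. We give a proof that needs only the central limit theorem for real random variables. The Laplace transform of a squared norm is a Gaussian average of one-dimensional characteristic functions, so dominated convergence gives the limit. The asymptotic mean and variance then follow without the theory of V-statistics. We also give short proofs of the asymptotic normality of the accompanying estimators.
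\end{abstract}

\section{INTRODUCTION}

In mixture proportion estimation (MPE), one observes samples from two mixtures of the same class distributions $P$ and $N$ and tries to recover the mixing weights. This requires some restriction on $P$ and $N$, traditionally irreducibility \citep{blanchard10}. \citet{hirose26}, hereafter HNK, use instead the conditional independence (CI) of two features given the class, or its multivariate version (MCI), in which further features are conditioned on. \citet{kanamori26} carry the idea over to more than two classes.

The advantage of these assumptions is that they can be tested. HNK evaluate the Hilbert--Schmidt Independence Criterion (HSIC) of \citet{gretton07} and the conditional criterion of \citet{zhang11} at a signed combination of the two empirical distributions. Their Theorem~3 gives the null limit and the consistency of the CI test. We regard it as the main theorem, and a simpler proof of it is our purpose. We also reprove their Theorems 1, 2 and 4--6, keeping their numbering.

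The difficulty is that the statistic is essentially the squared norm of a normalized sum $Z_M$ with infinitely many coordinates. Following \citet[Section~5.5.2]{serfling80}, HNK retain finitely many coordinates, apply the multivariate central limit theorem (CLT), bound the discarded parts of the statistic and of its limit, and interchange two limits. For the mean and variance, they make a separate analysis of a V-statistic with six arguments from each sample.

The closest simplifications that we know of work in Hilbert space. \citet{fernandez22} dispense with V-statistics for a broad class of kernel tests, but their proof still uses finite-dimensional projections and a tail condition. \citet{dizcastro26} and \citet{chen26} obtain the limits of HSIC-type statistics by quoting a Hilbert-space CLT. That route applies here too, and it is brief because the quoted theorem contains the infinite-dimensional step. To prove that step one returns to a tail estimate, or smooths and replaces the summands by Gaussian vectors one at a time \citep{kuelbs74}.

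For the norm alone, none of this is needed. If $w$ is a sequence of independent standard normal variables, independent of the data, then
\[
E\bigl[e^{-t^2\|Z_M\|^2/2}\bigr]=E_w\Bigl[E\bigl[e^{\im t\,w\cdot Z_M}\mid w\bigr]\Bigr].
\]
For fixed $w$, the variable $w\cdot Z_M$ is a normalized sum of independent \emph{real} variables. The inner expectation therefore converges by the ordinary CLT. It is bounded by one, so the outer expectation converges too.

The Gaussian identity behind this formula is classical. It appears in \citet{schoenberg38}, is known in physics as the Hubbard--Stratonovich transformation \citep{hubbard59}, and is a standard tool for proving tightness criteria of Minlos--Sazonov type. Its second-moment counterpart underlies Brownian covariance \citep{szekely09} and the Gaussian process interpretation of HSIC \citep{kanagawa18}. We claim only its use as a replacement for the truncation argument, which we have not seen for kernel tests. The centering of the statistic is as in HNK. That the population criteria are positive under the alternative is known \citep{lyons13,gretton15,szabo18,fukumizu07}, and we include the short arguments.

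The paper makes three contributions.
\begin{itemize}
\item We derive the null limits of the CI and MCI tests from the one-dimensional CLT, with no tail estimate uniform in the sample size and no weak convergence in infinite dimensions. Appendix~\ref{app:main} contains the whole proof of the main theorem.
\item We read off the asymptotic means and variances from the Gaussian limit, using one elementary moment bound.
\item We obtain the consistency and asymptotic normality of both MPE estimators from one exact formula for a root. This also gives the null limits when the mixture proportion is estimated.
\end{itemize}

\section{PROBLEM SETTING}

All feature spaces are standard Borel and all functions are measurable. The data are two independent i.i.d.\ samples,
\[
x^{(1)},\dots,x^{(n)}\sim U=\theta P+(1-\theta)N,\qquad
x'^{(1)},\dots,x'^{(n')}\sim U'=\theta'P+(1-\theta')N,
\]
where $0\le\theta'<\theta\le1$. Limits are taken as $M=n+n'\to\infty$, with $M/n\to\nu<\infty$ and $M/n'\to\nu'<\infty$. We write $Q[f]=\int f\,dQ$ for a signed measure $Q$, and indicate marginals by subscripts.

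Let $\hat U,\hat U'$ be the empirical distributions, and put
\[
F^\alpha=\alpha U+(1-\alpha)U',\qquad \hat F^\alpha=\alpha\hat U+(1-\alpha)\hat U',\qquad
\Delta=U-U',\qquad\hat\Delta=\hat U-\hat U'.
\]
Then $F^\alpha$ equals $P$ at $\alpha_+=(1-\theta')/(\theta-\theta')$ and $N$ at $\alpha_-=-\theta'/(\theta-\theta')$. Fix $\alpha^*\in\{\alpha_+,\alpha_-\}$. Write $F=F^{\alpha^*}$ and $\hat F=\hat F^{\alpha^*}$, and let $\bar F$ be the other class distribution. The measure $\hat F$ may be signed, but it has total mass one.

All limiting covariances are expressed through the positive semidefinite form
\[
\Gamma(f,h)=\kappa\operatorname{Cov}_U(f,h)+\kappa'\operatorname{Cov}_{U'}(f,h),
\qquad \kappa=\nu{\alpha^*}^2,\quad\kappa'=\nu'(1-\alpha^*)^2 .
\]
The one-dimensional CLT, applied to each sample, gives
\begin{equation}\label{eq:clt}
\sqrt M(\hat F-F)[f]\dto\mathcal N\bigl(0,\Gamma(f,f)\bigr)\qquad\text{for real }f\in L^2(U+U').
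\end{equation}
Since variances of independent summands add, we also have
\begin{equation}\label{eq:var}
E\bigl\|(\hat F-F)[h]\bigr\|^2=O(1/M)\qquad\text{for bounded $h$ with values in }\ell^2 .
\end{equation}
Here $\ell^2$ may have any countable index set, and $a\otimes b=(a_ib_j)_{i,j}$, so that $\|a\otimes b\|=\|a\|\|b\|$.

\section{MIXTURE PROPORTION ESTIMATION WITH CI}\label{sec:ci}

This section and the next are not used in the proof of the main theorem. Let $X=(X_1,X_2)$.

\begin{asmp}\label{as:ci}
$F_{12}=F_1F_2$.
\end{asmp}

Given $\mathbb R^d$-valued functions $g_1(x_1)$ and $g_2(x_2)$, set
\[
m_{CI}(\alpha)=F^\alpha[g_1\cdot g_2]-F^\alpha[g_1]\cdot F^\alpha[g_2],
\]
and define $\hat m_{CI}$ in the same way from $\hat F^\alpha$. The estimator $\hat\alpha_{CI}$ minimizes $\hat m_{CI}^2$ over a compact set $I\subset\mathbb R$.

For both estimators we assume that $\alpha^*$ is interior to $I$ and that the denominator of the asymptotic variance is nonzero. HNK use these two conditions implicitly, when they apply the first-order condition and divide by the derivative. The following lemma treats consistency and the linear expansion together.

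\begin{lem}\label{lem:root}
Let $\hat m(\alpha)=\hat m(\alpha^*)+(\alpha-\alpha^*)\hat q(\alpha)$ on $I$, with $\hat q$ continuous and $\hat m(\alpha^*)=O_p(M^{-1/2})$. Suppose that $\sup_I|\hat q-q|\pto0$ for a nonrandom continuous $q$ with no zero in $I$. Then any minimizer $\hat\alpha$ of $\hat m^2$ over $I$ satisfies
\[
\hat\alpha-\alpha^*=-\hat m(\alpha^*)/q(\alpha^*)+o_p(M^{-1/2}).
\]
\end{lem}

\begin{thm}[Limit law of $\hat\alpha_{CI}$]\label{thm:ci}
Let Assumption~\ref{as:ci} hold, let $g_1,g_2$ be bounded, and let $\alpha^*$ be the only zero of $m_{CI}$ in $I$. With $\tilde g=(g_1-F[g_1])\cdot(g_2-F[g_2])$,
\[
\sqrt M(\hat\alpha_{CI}-\alpha^*)\dto
\mathcal N\left(0,\frac{\Gamma(\tilde g,\tilde g)}{(\theta-\theta')^2\bar F[\tilde g]^2}\right).
\]
\end{thm}

The lemma applies directly because $\hat m_{CI}$ is a quadratic polynomial. The proofs are in Appendix~\ref{app:mpe}.

\section{MIXTURE PROPORTION ESTIMATION WITH MCI}\label{sec:mci}

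Now let $X=(X_1,X_2,X_S)$, and fix versions $F_{1|S},F_{2|S}$ of the conditional distributions given $X_S$.

\begin{asmp}\label{as:mci}
$F_{12S}=F_{1|S}F_{2|S}F_S$.
\end{asmp}

For real functions $g_1(x_1)$ and $g_2(x_2)$, let $\mu_\tau^\alpha(x_S)$ be the conditional mean of $g_\tau$ given $X_S=x_S$ under $F^\alpha$, assumed to exist for $\alpha\in I$. Put
\[
h_\alpha=(g_1-\mu_1^\alpha)(g_2-\mu_2^\alpha),\qquad
m_{MCI}(\alpha)=F^\alpha[h_\alpha],\qquad \hat m_{MCI}(\alpha)=\hat F^\alpha[h_\alpha],
\]
and let $\hat\alpha_{MCI}$ minimize $\hat m_{MCI}^2$ over $I$.

\begin{thm}[Limit law of $\hat\alpha_{MCI}$]\label{thm:mci}
Let Assumption~\ref{as:mci} hold, and let $\alpha^*$ be the only minimizer of $m_{MCI}^2$ in $I$. Suppose that $\mu_\tau^\alpha$ is differentiable in $\alpha\in I$ and that $g_\tau$, $\mu_\tau^\alpha$ and $\partial_\alpha\mu_\tau^\alpha$ are uniformly bounded for $\tau=1,2$. With $\tilde g=h_{\alpha^*}$,
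\[
\sqrt M(\hat\alpha_{MCI}-\alpha^*)\dto
\mathcal N\left(0,\frac{\Gamma(\tilde g,\tilde g)}{(\theta-\theta')^2\bar F[\tilde g]^2}\right).
\]
\end{thm}

Here the hypothesis of Lemma~\ref{lem:root} comes from a uniform law of large numbers for difference quotients.

\section{WEAKLY-SUPERVISED CI AND MCI TESTS}

As in HNK, the kernels $k_\tau$, $\tau\in\{1,2,S\}$, are positive definite and characteristic. The latter means that the kernel is bounded and that its mean embedding is injective on probability measures \citep{sriperumbudur10}. Boundedness is exactly the condition for the embedding to be defined on all such measures. HNK state their limits in terms of the positive eigenvalues and the eigenfunctions in the Mercer expansions
\begin{equation}\label{eq:mercer}
k_\tau(x,x')=\sum_r\lambda_{\tau,r}\phi_{\tau,r}(x)\phi_{\tau,r}(x').
\end{equation}
We use \eqref{eq:mercer} only to name coordinates, so any pointwise expansion of this form would serve. The statistics below depend on the feature maps only through the kernels. We may therefore take the bounded feature maps
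\[
\varphi_\tau=\bigl(\lambda_{\tau,r}^{1/2}\phi_{\tau,r}\bigr)_r\in\ell^2 .
\]

Both null limits rest on the next lemma. Its statement is a known consequence of the Hilbert-space CLT. The simplification lies in its proof, given in Appendix~\ref{app:main}.

\begin{lem}\label{lem:key}
Let $\psi=(\psi_r)_r$ be an $\ell^2$-valued function with $(U+U')[\|\psi\|^2]<\infty$. Let $G^\psi=(G_r)_r$ be a centered Gaussian sequence with $E[G_rG_s]=\Gamma(\psi_r,\psi_s)$. Then
\[
M\bigl\|(\hat F-F)[\psi]\bigr\|^2\dto\|G^\psi\|^2 .
\]
\end{lem}

\subsection{CI Test with Known Mixture Proportions}

Here $H_0$ is Assumption~\ref{as:ci} and $H_1$ is its negation. The statistic is
\[
T_{CI}=\bigl\|\hat F[\varphi_1\otimes\varphi_2]-\hat F[\varphi_1]\otimes\hat F[\varphi_2]\bigr\|^2 .
\]
Put $\tilde\varphi_\tau=\varphi_\tau-F[\varphi_\tau]$ and $\psi_{CI}=\tilde\varphi_1\otimes\tilde\varphi_2$. We can now state the main theorem.

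\begin{thm}[Limit law of $T_{CI}$]\label{thm:main}
Let $f_{ij}=(\phi_{1,i}-F[\phi_{1,i}])(\phi_{2,j}-F[\phi_{2,j}])$, and let $(\xi_{ij})$ be a centered Gaussian family with $E[\xi_{ij}\xi_{i'j'}]=\Gamma(f_{ij},f_{i'j'})$.
\begin{enumerate}
\item[(i)] If $H_0$ holds, then $MT_{CI}\dto\sum_{i,j}\lambda_{1,i}\lambda_{2,j}\xi_{ij}^2$.
\item[(ii)] If $H_1$ holds, then $MT_{CI}\pto\infty$.
\end{enumerate}
\end{thm}

HNK assume in addition that $k_1,k_2$ are translation invariant $c_0$-kernels. Our proof does not use this.

HNK calibrate the test by a gamma distribution with matching mean and variance. To state these moments, take a bounded $\ell^2$-valued $\psi$ with $F[\psi]=0$, and define
\[
\tilde k(x,x')=\langle\psi(x),\psi(x')\rangle,\qquad
\check\varphi_i=\alpha^*\psi(x^{(i)})+(1-\alpha^*)\psi(x'^{(i)}),\qquad
K=\langle\check\varphi_1,\check\varphi_2\rangle .
\]
Let $\sigma_{2,0}^2$, $\sigma_{0,2}^2$ and $\sigma_{1,1}^2$ be the second moments of $E[K\mid x^{(1)},x^{(2)}]$, $E[K\mid x'^{(1)},x'^{(2)}]$ and $E[K\mid x^{(1)},x'^{(2)}]$, respectively. Set
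\begin{align*}
\mathsf E(\psi)&=\kappa E\bigl[\tilde k(x^{(1)},x^{(1)})-\tilde k(x^{(1)},x^{(2)})\bigr]
+\kappa'E\bigl[\tilde k(x'^{(1)},x'^{(1)})-\tilde k(x'^{(1)},x'^{(2)})\bigr],\\
\mathsf V(\psi)&=2\nu^2\sigma_{2,0}^2+2\nu'^2\sigma_{0,2}^2+4\nu\nu'\sigma_{1,1}^2 .
\end{align*}

\begin{lem}\label{lem:mom}
If $\psi$ is bounded and $F[\psi]=0$, then $\|G^\psi\|^2$ has mean $\mathsf E(\psi)$ and variance $\mathsf V(\psi)$, and $\sup_ME\|\sqrt M\hat F[\psi]\|^6<\infty$.
\end{lem}

\begin{thm}[Limiting moments of $T_{CI}$]\label{thm:cimom}
If $H_0$ holds, then $E[MT_{CI}]\to\mathsf E(\psi_{CI})$ and $V[MT_{CI}]\to\mathsf V(\psi_{CI})$.
\end{thm}

The sixth-moment bound supplies uniform integrability, so the moments of the statistic converge to those of its limit. See Appendix~\ref{app:mom}.

\subsection{MCI Test with Known Mixture Proportions}

Now $H_0$ is Assumption~\ref{as:mci} and $H_1$ is its negation. Regarding $F_{\tau|S}[\,\cdot\,]$ as a function of $x_S$, define
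\[
\psi_{MCI}=(\varphi_1-F_{1|S}[\varphi_1])\otimes(\varphi_2-F_{2|S}[\varphi_2])\otimes\varphi_S,
\qquad T_{MCI}=\bigl\|\hat F[\psi_{MCI}]\bigr\|^2 .
\]

\begin{thm}[Limit law of $T_{MCI}$]\label{thm:tmci}
Let $f_{ijl}=(\phi_{1,i}-F_{1|S}[\phi_{1,i}])(\phi_{2,j}-F_{2|S}[\phi_{2,j}])\phi_{S,l}$, and let $(\xi_{ijl})$ be a centered Gaussian family with $E[\xi_{ijl}\xi_{i'j'l'}]=\Gamma(f_{ijl},f_{i'j'l'})$.
\begin{enumerate}
\item[(i)] If $H_0$ holds, then $MT_{MCI}\dto\sum_{i,j,l}\lambda_{1,i}\lambda_{2,j}\lambda_{S,l}\xi_{ijl}^2$.
\item[(ii)] If $H_1$ holds and the product kernel $k_1k_2k_S$ is characteristic, then $MT_{MCI}\pto\infty$.
\end{enumerate}
\end{thm}

\begin{thm}[Limiting moments of $T_{MCI}$]\label{thm:mcimom}
If $H_0$ holds, then $E[MT_{MCI}]\to\mathsf E(\psi_{MCI})$ and $V[MT_{MCI}]\to\mathsf V(\psi_{MCI})$.
\end{thm}

HNK make the same assumption on the product kernel. They also impose a density condition on the reproducing kernel Hilbert space of $k_S$, which the proof in Appendix~\ref{app:mci} does not need.

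\subsection{Tests with Estimated Mixture Proportions}

When $\alpha^*$ is unknown, HNK replace $\hat F$ by $\hat F^{\hat\alpha}$ in either statistic, where $\hat\alpha$ is the corresponding estimator. Call the result $T_{\hat\alpha}$. Estimating a parameter generally changes the limit of a degenerate statistic \citep{dewet87}. HNK account for this by computing the moments of a second-order Taylor expansion term by term. In our notation the effect is a change of $\psi$.

\begin{cor}\label{cor:plug}
Assume the hypotheses of Theorem~\ref{thm:ci} and let $\psi=\psi_{CI}$, or assume those of Theorem~\ref{thm:mci} and let $\psi=\psi_{MCI}$. With $\tilde g$ as in that theorem, put $\psi^\circ=\psi-\tilde g\,\Delta[\psi]/\Delta[\tilde g]$. Then $MT_{\hat\alpha}\dto\|G^{\psi^\circ}\|^2$, and this limit has mean $\mathsf E(\psi^\circ)$ and variance $\mathsf V(\psi^\circ)$.
\end{cor}

The proof is in Appendix~\ref{app:plug}.

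\section{CONCLUSIONS AND DISCUSSIONS}

The null limit of the weakly-supervised kernel test follows from the one-dimensional CLT by averaging over a Gaussian direction. The proof also connects the test with the estimator. By \eqref{eq:laplace} below, the limit has the distribution of $\Gamma(f_w,f_w)$, where $f_w$ is a centered Gaussian process with covariance kernel $\tilde k$. This is the numerator of the variance in Theorem~\ref{thm:ci}, evaluated at a random moment function.

The argument is specific to the squared norm. It does not give the weak convergence of the underlying vector, which the tests do not require. As in the theorems of HNK, the conditional means in the MCI procedures are treated as known. For estimated proportions we have identified the null limit and its moments, but we have not proved convergence of the moments or revisited consistency (Theorem~7 of HNK).

\appendix

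\section{PROOFS FOR MIXTURE PROPORTION ESTIMATION}\label{app:mpe}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Choose $\delta>0$ with $[\alpha^*-\delta,\alpha^*+\delta]\subset I$. The sign of $q$ is constant on this interval, and $\hat m(\alpha^*\pm\delta)\pto\pm\delta q(\alpha^*\pm\delta)$. Hence, with probability tending to one, $\hat m$ has a zero in $I$ and $\inf_I|\hat q|\ge\frac12\inf_I|q|>0$. On this event $\hat m(\hat\alpha)=0$, that is,
\[
\hat\alpha-\alpha^*=-\hat m(\alpha^*)/\hat q(\hat\alpha).
\]
The right side is $O_p(M^{-1/2})$. Thus $\hat\alpha\pto\alpha^*$ and $\hat q(\hat\alpha)\pto q(\alpha^*)$, and the claim follows from the same formula.
\end{proof}

In both theorems $F[\tilde g]=0$. As $\Delta=(\theta-\theta')(P-N)$, it follows that $\Delta[\tilde g]^2=(\theta-\theta')^2\bar F[\tilde g]^2\ne0$. By \eqref{eq:clt}, it is therefore enough to show
\begin{equation}\label{eq:lin}
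\hat\alpha-\alpha^*=-\hat F[\tilde g]/\Delta[\tilde g]+o_p(M^{-1/2}).
\end{equation}
We drop the subscripts $CI$ and $MCI$. Let $q$ and $\hat q$ be the difference quotients of $m$ and $\hat m$ at $\alpha^*$, extended to $\alpha^*$ by the derivatives. Since $\alpha^*$ is the only zero of $m$ in $I$, the function $q$ has no zero in $I\setminus\{\alpha^*\}$.

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
The polynomial $\hat m$ has degree at most two, and its coefficients converge in probability to those of $m$. So $\sup_I|\hat q-q|\pto0$. Since $F^\alpha$ and $\hat F^\alpha$ have mass one, we may replace $g_\tau$ by $\tilde g_\tau=g_\tau-F[g_\tau]$ in $m$ and $\hat m$. Using $F^\alpha=F+(\alpha-\alpha^*)\Delta$ and \eqref{eq:var}, we get
\begin{align*}
m(\alpha)&=(\alpha-\alpha^*)\Delta[\tilde g]-(\alpha-\alpha^*)^2\Delta[\tilde g_1]\cdot\Delta[\tilde g_2],\\
\hat m(\alpha^*)&=\hat F[\tilde g]-\hat F[\tilde g_1]\cdot\hat F[\tilde g_2]=\hat F[\tilde g]+O_p(1/M).
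\end{align*}
Thus $q(\alpha^*)=\Delta[\tilde g]$, and Lemma~\ref{lem:root} gives \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mci}]
Let $d_\alpha=(h_\alpha-h_{\alpha^*})/(\alpha-\alpha^*)$, extended to $\alpha^*$ by the derivative. Both $h_\alpha$ and $d_\alpha$ are continuous in $\alpha$ and uniformly bounded. For $d_\alpha$, boundedness follows from the mean value theorem near $\alpha^*$ and from the bound on $h_\alpha$ elsewhere. We have
\[
\hat m(\alpha^*)=\hat F[\tilde g],\qquad
\hat q(\alpha)=\hat\Delta[h_\alpha]+\hat F[d_\alpha],\qquad
q(\alpha)=\Delta[h_\alpha]+F[d_\alpha].
\]
For a uniformly bounded family of functions that depends continuously on a parameter in a compact subset of $\mathbb R$, i.i.d.\ sample means converge to their expectations uniformly, almost surely \citep[Theorem~2]{jennrich69}. Hence $\sup_I|\hat q-q|\pto0$, and $q$ is continuous by dominated convergence. Finally,
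\[
d_{\alpha^*}=-(g_1-\mu_1^{\alpha^*})\,\partial_\alpha\mu_2^\alpha\big|_{\alpha^*}
-(g_2-\mu_2^{\alpha^*})\,\partial_\alpha\mu_1^\alpha\big|_{\alpha^*}
\]
has conditional mean zero given $X_S$ under $F$. Thus $q(\alpha^*)=\Delta[\tilde g]$, and Lemma~\ref{lem:root} gives \eqref{eq:lin}.
\end{proof}

\section{PROOFS FOR THE TESTS WITH KNOWN MIXTURE PROPORTIONS}

\subsection{Proof of the main theorem}\label{app:main}

Besides \eqref{eq:clt} and \eqref{eq:var}, we use two textbook facts about real random variables. First, a series of independent centered variables with summable variances converges almost surely. Second, if $R_M,R$ are finite and nonnegative and $E[e^{-sR_M}]\to E[e^{-sR}]$ for all $s>0$, then $R_M\dto R$ \citep[Section~XIII.1]{feller71}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $Z_M=\sqrt M(\hat F-F)[\psi]$ and $G=G^\psi$. Since $E\|G\|^2=\sum_r\Gamma(\psi_r,\psi_r)<\infty$, we have $G\in\ell^2$ almost surely. Let $w=(w_r)_r$ be i.i.d.\ standard normal, independent of the data and of $G$. For fixed $z\in\ell^2$, the series $w\cdot z=\sum_rw_rz_r$ converges almost surely and has law $\mathcal N(0,\|z\|^2)$. So for $Z=Z_M$ or $Z=G$ and $t\in\mathbb R$, Fubini's theorem gives
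\begin{equation}\label{eq:gauss}
E\bigl[e^{-t^2\|Z\|^2/2}\bigr]=E_w\Bigl[E\bigl[e^{\im t\,w\cdot Z}\mid w\bigr]\Bigr].
\end{equation}

The series $f_w(x)=\sum_rw_r\psi_r(x)$ has orthogonal terms and converges in $L^2$ of the product of the law of $w$ with $U+U'$. A fixed subsequence of its partial sums therefore converges to $f_w$ in $L^2(U+U')$ for almost every $w$. It follows that, for almost every fixed $w$,
\[
w\cdot Z_M=\sqrt M(\hat F-F)[f_w]\quad\text{a.s.},\qquad
w\cdot G\sim\mathcal N\bigl(0,\Gamma(f_w,f_w)\bigr).
\]
Indeed, both statements hold for partial sums by linearity, and both $(\hat F-F)[f]$ (in mean square) and $\Gamma(f,f)$ depend continuously on $f\in L^2(U+U')$.

By \eqref{eq:clt} for the real function $f_w$, we have $E[e^{\im t\,w\cdot Z_M}\mid w]\to e^{-t^2\Gamma(f_w,f_w)/2}$ for almost every $w$. These quantities have modulus at most one. Dominated convergence and two uses of \eqref{eq:gauss} yield
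\begin{equation}\label{eq:laplace}
E\bigl[e^{-t^2\|Z_M\|^2/2}\bigr]\longrightarrow
E_w\bigl[e^{-t^2\Gamma(f_w,f_w)/2}\bigr]=E\bigl[e^{-t^2\|G\|^2/2}\bigr].
\end{equation}
The Laplace transforms converge, so $\|Z_M\|^2\dto\|G\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\psi=\psi_{CI}$. Since $\hat F$ has mass one, subtracting constants from $\varphi_1$ and $\varphi_2$ does not change $T_{CI}$. Applying \eqref{eq:var} to $\tilde\varphi_1$ and $\tilde\varphi_2$, we obtain, under either hypothesis,
\begin{equation}\label{eq:center}
\sqrt{T_{CI}}=\bigl\|\hat F[\psi]-\hat F[\tilde\varphi_1]\otimes\hat F[\tilde\varphi_2]\bigr\|
=\bigl\|\hat F[\psi]\bigr\|+O_p(1/M).
\end{equation}

(i) Under $H_0$ we have $F[\psi]=0$, so \eqref{eq:center} and Lemma~\ref{lem:key} give $MT_{CI}\dto\|G^\psi\|^2$. The coordinates of $\psi$ are $(\lambda_{1,i}\lambda_{2,j})^{1/2}f_{ij}$, so those of $G^\psi$ can be taken to be $(\lambda_{1,i}\lambda_{2,j})^{1/2}\xi_{ij}$.

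(ii) By \eqref{eq:center} and \eqref{eq:var}, $T_{CI}\pto\|F[\psi]\|^2$. It remains to show that $F[\psi]=0$ implies $H_0$, for which we use the argument of \citet{lyons13}. A finite signed measure of mass zero is a multiple of a difference of probability measures, so it vanishes if its embedding under a characteristic kernel does. The measure $D=F_{12}-F_1F_2$ has zero marginals, and $D[\varphi_1\otimes\varphi_2]=F[\psi]$. Suppose that this vector is zero. For each $j$, the measure $A\mapsto D[1_A(x_1)\phi_{2,j}(x_2)]$ has mass zero and zero $k_1$-embedding, so it vanishes. Hence, for each $A$, the measure $B\mapsto D(A\times B)$ has mass zero and zero $k_2$-embedding, so it vanishes too. Thus $D=0$.
\end{proof}

\subsection{Proofs for the mean and variance}\label{app:mom}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $u_i=\psi(x^{(i)})-U[\psi]$ and $v_i=\psi(x'^{(i)})-U'[\psi]$. The covariance matrix of $G=G^\psi$ is $\Sigma=\kappa E[u_1\otimes u_1]+\kappa'E[v_1\otimes v_1]$. Centered jointly normal variables satisfy $E[G_r^2G_s^2]=\Sigma_{rr}\Sigma_{ss}+2\Sigma_{rs}^2$. Summing over the coordinates gives
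\begin{align*}
E\|G\|^2&=\sum_r\Sigma_{rr}=\kappa E\|u_1\|^2+\kappa'E\|v_1\|^2=\mathsf E(\psi),\\
V\bigl[\|G\|^2\bigr]&=2\sum_{r,s}\Sigma_{rs}^2
=2\kappa^2E\bigl[\langle u_1,u_2\rangle^2\bigr]+2\kappa'^2E\bigl[\langle v_1,v_2\rangle^2\bigr]
+4\kappa\kappa'E\bigl[\langle u_1,v_2\rangle^2\bigr].
\end{align*}
Since $F[\psi]=0$, we have $\check\varphi_i=\alpha^*u_i+(1-\alpha^*)v_i$. The three conditional expectations of $K$ are therefore ${\alpha^*}^2\langle u_1,u_2\rangle$, $(1-\alpha^*)^2\langle v_1,v_2\rangle$ and $\alpha^*(1-\alpha^*)\langle u_1,v_2\rangle$. This identifies the variance with $\mathsf V(\psi)$.

Next, $\sqrt M\hat F[\psi]=\sum_{a=1}^M\zeta_a$, where the $\zeta_a$ are independent and centered and $\|\zeta_a\|\le CM^{-1/2}$ for a constant $C$. Expand the sixth power of the norm into terms
$\langle\zeta_{a_1},\zeta_{a_2}\rangle\langle\zeta_{a_3},\zeta_{a_4}\rangle\langle\zeta_{a_5},\zeta_{a_6}\rangle$.
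A term has mean zero if some index occurs only once. The other terms involve at most three distinct indices, so there are $O(M^3)$ of them, and each has absolute value at most $C^6M^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cimom}]
The norm of $\hat F[\tilde\varphi_2]$ is bounded by a constant $C$, so the first equality in \eqref{eq:center} gives
\[
\sqrt{MT_{CI}}\le\bigl\|\sqrt M\hat F[\psi_{CI}]\bigr\|+C\bigl\|\sqrt M\hat F[\tilde\varphi_1]\bigr\|.
\]
Lemma~\ref{lem:mom}, applied to $\psi_{CI}$ and to $\tilde\varphi_1$, shows that $\sup_ME[(MT_{CI})^3]<\infty$. By uniform integrability, the first two moments of $MT_{CI}$ converge to those of its limit $\|G^{\psi_{CI}}\|^2$, which Lemma~\ref{lem:mom} computes.
\end{proof}

\subsection{Proofs for the MCI statistic}\label{app:mci}

\begin{proof}[Proof of Theorems~\ref{thm:tmci} and~\ref{thm:mcimom}]
The function $\psi=\psi_{MCI}$ is bounded and has coordinates $(\lambda_{1,i}\lambda_{2,j}\lambda_{S,l})^{1/2}f_{ijl}$. Multiplying out and conditioning on $X_S$ gives
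\[
F[\psi]=(F_{12S}-F_{1|S}F_{2|S}F_S)[\varphi_1\otimes\varphi_2\otimes\varphi_S].
\]
Under $H_0$ this is zero, so $MT_{MCI}=M\|(\hat F-F)[\psi]\|^2$. Lemma~\ref{lem:key} then gives Theorem~\ref{thm:tmci}(i), and Lemma~\ref{lem:mom} gives Theorem~\ref{thm:mcimom} by uniform integrability. Under $H_1$, the vector $F[\psi]$ is the difference of the embeddings of two distinct probability measures under the characteristic kernel $k_1k_2k_S$. Hence $T_{MCI}\pto\|F[\psi]\|^2>0$ by \eqref{eq:var}, which proves Theorem~\ref{thm:tmci}(ii).
\end{proof}

\section{PROOF FOR THE TESTS WITH ESTIMATED MIXTURE PROPORTIONS}\label{app:plug}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
We have $\hat F^{\hat\alpha}=\hat F+(\hat\alpha-\alpha^*)\hat\Delta$, and $\hat\Delta[\psi]\pto\Delta[\psi]$ by the variance computation behind \eqref{eq:var}. So \eqref{eq:lin} gives
\[
\hat F^{\hat\alpha}[\psi]=\hat F[\psi^\circ]+o_p(M^{-1/2}).
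\]
In the CI case we also have $\hat F^{\hat\alpha}[\tilde\varphi_\tau]=O_p(M^{-1/2})$, so \eqref{eq:center} holds with $T_{\hat\alpha}$ and $\hat F^{\hat\alpha}$ in place of $T_{CI}$ and $\hat F$. In both cases, therefore, $\sqrt{MT_{\hat\alpha}}=\|\sqrt M\hat F[\psi^\circ]\|+o_p(1)$. Since $\psi^\circ$ is bounded and $F[\psi^\circ]=0$, Lemmas~\ref{lem:key} and~\ref{lem:mom} complete the proof.
\end{proof}

\end{document}
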